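\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

\title{Efficient Approximation of Markov Random Fields by\\ Visual Autoregressive Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Visual Autoregressive (VAR) transformer draws an $n\times n$ image in $O(\log n)$ coarse-to-fine steps, and the tokens of each step are sampled independently. We ask which image distributions can be generated this way with short tokens and local context. For Markov random fields on the grid, the answer is given by one quantity: the smoothed max-information $W$ between the diagonals of a square and its perimeter. Tokens of $O(W+\log(n/\epsilon))$ bits suffice for total variation error $\epsilon$, even if each token reads only the four tokens used by bilinear up-interpolation. Conversely, every model with bounded windows needs $\Omega(W/\log n)$ bits per token, and this logarithm cannot be removed. We prove that $W=O(\log n)$ for the Ising model and the $3$- and $4$-state Potts models, up to and including the critical point. These fields are therefore generated by a one-block VAR transformer of polynomial size. Its weights can be computed in randomized polynomial time, and it gives every image the correct probability up to a factor $e^{\pm\epsilon}$.
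\end{abstract}

\section{Introduction}

Visual Autoregressive (VAR) modeling~\cite{tjy24} generates an image as a pyramid of token maps of increasing resolution. It is fast because it produces a whole map in one pass: given the coarser maps, all tokens of the next map are sampled independently. This is a real restriction, and it has been identified as a source of incoherent samples~\cite{lbko26}. Yet VAR models work well, even when each token sees only a small window of the preceding scale~\cite{zlh25}.

Chen, Li, Liang, Shi and Song~\cite{cll25} began the approximation theory of VAR. They treat the transformer as a deterministic map and approximate compositions of Lipschitz functions. The sampling step is absent from their model, so their result does not say which distributions VAR can generate. For distributions, universality without a size bound is trivial, since the coarsest token can encode the entire image. The questions that matter concern size:
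\begin{enumerate}
\item {\bf Token length.} Which image distributions can next-scale prediction generate with short tokens and local context?
\item {\bf Correlations at all scales.} Does a VAR transformer of polynomial size suffice for a field such as the critical Ising model, whose correlations decay only as a power of the distance?
\end{enumerate}

We answer both questions for Markov random fields, the classical probabilistic model of images. The answer uses the \emph{cross information} $W_\delta(\mu)$ of a distribution $\mu$. This is the number of bits that the perimeter of a dyadic square, upright or rotated by $45^\circ$, reveals about its two diagonals, after probability mass $\delta$ is discarded (Definition~\ref{def:info}). We prove the following.
\begin{itemize}
\item {\bf Cross information determines the token length (see Theorem~\ref{thm:main}).} Let $\mu$ be any Markov random field with $q$ colors. Let $b_R(\mu,\epsilon)$ be the fewest bits per token with which a model with windows of radius $R\ge1$ reaches total variation error $\epsilon$. With $N=(n+1)^2$,
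\[
\Omega\Big(\frac{W_{2\epsilon}(\mu)}{R^2\log n}\Big)\ \le\ b_R(\mu,\epsilon)\ \le\ O\big(W_{\epsilon/(2N)}(\mu)+\log(qn/\epsilon)\big).
\]
No mixing, positivity or stationarity is assumed. The upper bound is realized by up-interpolation followed by one feed-forward layer. Corollary~\ref{cor:all} extends the characterization to arbitrary distributions.
\item {\bf The generator can be computed (see Theorem~\ref{thm:alg}).} Under a two-sided form of the bound $W_0=O(\log n)$, a randomized polynomial-time algorithm builds the generator from the local potentials of the field.
\item {\bf Polynomial size at criticality (see Theorem~\ref{thm:potts}).} The two-sided bound holds for the Ising model and the $3$- and $4$-state Potts models at all inverse temperatures $0\le\beta\le\beta_c$. After polynomial preprocessing, each independent sample costs $O(n^2)$ draws from lookup tables, in $\log_2 n+1$ parallel rounds.
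\end{itemize}

The upper bound rests on a geometric observation. A Markov field can be sampled exactly by passing from a square grid of lines to the grid of its diagonals, then to the diagonals of that grid, and so on. Each grid is forgotten, apart from its vertices, once the next one is drawn. A grid line may carry order $n$ bits of entropy. However, consecutive grids touch only at isolated points, so little information need pass between them. When this is so, the exponentially many configurations of a pair of diagonals can be replaced by a small random codebook.

\paragraph{Roadmap.} Section~\ref{sec:related} reviews earlier work and the ideas we borrow. Section~\ref{sec:prelim} defines the models and the cross information. Section~\ref{sec:chain} builds and compresses the exact sampler. Section~\ref{sec:main} proves the characterization. Section~\ref{sec:alg} states the algorithmic result, which is proved in Appendix~\ref{app:alg}. Section~\ref{sec:potts} treats critical fields, and Section~\ref{sec:conclusion} concludes.

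\section{Related Work}\label{sec:related}

\paragraph{Theory of VAR and Parallel Generation.} Besides~\cite{cll25}, the forward pass of VAR has been studied through fine-grained complexity~\cite{kll25a} and circuit complexity~\cite{kll25b}. Generation in rounds of independent tokens has been analyzed for random walks~\cite{bck26}, for sequences with exponentially decaying influence~\cite{she26}, and for broadcast trees, where generating the latent tree first gives logarithmic depth~\cite{wll26}. These analyses use small separators or fast decay of correlations. A critical field on the grid has neither.

\paragraph{Multiscale Generative Models.} Sampling by inverting the renormalization group has a long numerical history~\cite{rsb02,mobm23,bbcg26}. Guarantees are known for Gaussian fields~\cite{gcdm22}, and under log-concavity or locality assumptions on the coarse-grained laws~\cite{glbm23,ma26}. Such assumptions are delicate, since coarse-graining can destroy the Gibbs property~\cite{vefs93}. Our hypothesis concerns only the original field. We know of no earlier proof that a local coarse-to-fine generator of polynomial size approximates the critical planar Ising model in total variation. Markov chains for critical Ising and Potts models are analyzed in~\cite{ls12,gl18}; we use no mixing time bound.

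\paragraph{Tensor Networks and Random Codebooks.} The closest earlier construction is the tensor renormalization group of Levin and Nave~\cite{ln07}, which alternates between the same two kinds of grids. So does the diamond--square algorithm of computer graphics~\cite{ffc82}. Tensor renormalization has nonnegative~\cite{bmhv17} and randomized~\cite{fer15,hfs17} variants, which are supported by numerical evidence. Our upper bound can be read as a nonnegative randomized variant with a proved error bound. The compression step adapts soft covering~\cite{wyn75,cuf13} to a network of variables. The lower bound is a causal cone argument, and the embedding in Corollary~\ref{cor:all} is a classical analogue of~\cite{bke10}. The algorithm uses merge-and-reduce~\cite{hm04} with importance sampling, and resembles divide-and-conquer sequential Monte Carlo~\cite{ljn17}.

\section{Preliminary}\label{sec:prelim}

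This section sets up the problem. Section~\ref{sec:notation} fixes notation and Section~\ref{sec:models} defines the generators. Section~\ref{sec:cells} describes the geometry, and Section~\ref{sec:info} defines the cross information.

\subsection{Notations}\label{sec:notation}

We write $\log$ for the base-two logarithm, $\TV$ for total variation distance, and $\dist$ for $\ell_\infty$ distance. The notation $a\in e^{\pm\eta}b$ means $e^{-\eta}b\le a\le e^{\eta}b$. Let $n=2^K$ with $K\ge2$, and let $N:=(n+1)^2$. The pixels form the grid $\Lambda:=\{1,\dots,n-1\}^2$; other image sizes are handled by padding. An image is an element of $[q]^\Lambda$. A \emph{configuration on} $A\subset\Z^2$ is an element of $[q]^{A\cap\Lambda}$, and $X_A$ is the configuration of the image $X$ on $A$.

A \emph{Markov random field} is a distribution $\mu(\sigma)\propto\prod_{e=\{x,y\}}\psi_e(\sigma_x,\sigma_y)$ on images. The product is over the nearest-neighbor edges of $\Lambda$, and the potentials $\psi_e\ge0$ are arbitrary.

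\subsection{Next-Scale Models and VAR Generators}\label{sec:models}

For $0\le k\le K$, let $I_k:=\{0,\dots,2^k-1\}^2$. A \emph{position} is a pair $(k,i)$ with $i\in I_k$, and its \emph{block} is the closed square $2^{K-k}(i+[0,1]^2)$. There are fewer than $2n^2$ positions. The \emph{stencil} of $(k,i)$ consists of the at most four positions of scale $k-1$ whose blocks meet its block. These are the positions read by bilinear up-interpolation.

\begin{definition}[Next-Scale Model]\label{def:model}
A next-scale model with vocabulary size $V$ draws tokens $z_{k,i}\in[V]$ scale by scale. The tokens of scale $k$ are independent given the earlier scales. Pixel $x\in\Lambda$ of the output is a fixed function of $z_{K,x}$, and this function may depend on $x$.
\begin{itemize}
\item The model is $R$-local if the conditional law of $z_{k,i}$ depends only on tokens $z_{j,i'}$ with $j<k$ and $\|i'-\lfloor i/2^{k-j}\rfloor\|_\infty\le R$.
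\item The model is bilinear if this law depends only on the tokens in the stencil of $(k,i)$.
\end{itemize}
Let $b_R(\mu,\epsilon)$ be the least $\log V$ among $R$-local models whose output law is within $\epsilon$ of $\mu$ in total variation. Define $b_*(\mu,\epsilon)$ in the same way for bilinear models.
\end{definition}

Throughout, $R\ge1$ is an integer. Bilinear models are $1$-local, so $b_R\le b_*$. The next definition adds the sampling step, positional embeddings and residual connections of~\cite{tjy24} to the VAR layer of~\cite{cll25}.

\begin{definition}[One-Block VAR Generator]\label{def:var}
A one-block VAR generator is a next-scale model that produces scale $k$ as follows, with weights shared across scales.
\begin{itemize}
\item Embed the tokens of scale $k-1$ by a codebook $[V]\to\R^d$, apply the up-interpolation $\phi_{\rm up}$, and add positional embeddings. At scale $0$, use the positional embedding alone.
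\item Apply one residual attention layer and one feed-forward layer $x\mapsto x+W_2\mathsf{ReLU}(W_1x+b_1)+b_2$.
\item Apply a linear head and a softmax, and sample each token independently.
\end{itemize}
Here $\phi_{\rm up}$ is any fixed linear map, applied to each channel separately, that gives nonzero weight to every position of the stencil. Bilinear and bicubic interpolation both qualify.
\end{definition}

\subsection{Cells and Crosses}\label{sec:cells}

\begin{definition}[Cells and Crosses]\label{def:cells}
Call each $v\in\Z^2\setminus n\Z^2$ a center. Let $\rho$ be the largest power of two dividing both of its coordinates.
\begin{itemize}
\item If both coordinates of $v/\rho$ are odd, $v$ is a square center of stage $2\log(n/\rho)-1$. Its corners are $v+(\pm\rho,\pm\rho)$, and we use the norm $\ell_\infty$.
\item Otherwise $v$ is a diamond center of stage $2\log(n/\rho)$. Its corners are $v\pm(\rho,0)$ and $v\pm(0,\rho)$, and we use the norm $\ell_1$.
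\item The cell of $v$ is $U_v:=\{x\in\Z^2:\|x-v\|<\rho\}$. Its perimeter is $B_v:=\{x\in\Z^2:\|x-v\|=\rho\}$.
\item A side is the set of lattice points strictly between two consecutive corners. An arm is the set of lattice points strictly between $v$ and a corner.
\item The cross $C_v$ consists of $v$ and its four arms.
\end{itemize}
\end{definition}

The stages run from $1$ to $2K$. For $\ell=n/2^k$, define the grids
\[
G_{2k+1}:=\{x\in\Z^2: x_1\in\ell\Z\text{ or }x_2\in\ell\Z\},\qquad
G_{2k+2}:=\{x\in\Z^2: x_1+x_2\in\ell\Z\text{ or }x_1-x_2\in\ell\Z\}.
\]
Then $G_1\cap\Lambda=\emptyset$ and $G_{2K+1}=\Z^2$.

\begin{fact}\label{fac:geo}
Let $v$ be a center of stage $t$.
\begin{itemize}
\item {\bf Part 1.} The cells of stage $t$ partition $\Z^2\setminus G_t$. We have $B_v\subset G_t$, and every neighbor of a point of $U_v$ lies in $U_v\cup B_v$.
\item {\bf Part 2.} $G_{t+1}$ is the disjoint union of the crosses of stage $t$, the centers of earlier stages, and $n\Z^2$.
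\item {\bf Part 3.} Each corner of $v$ is an earlier center or lies in $n\Z^2$. If $t\ge2$, exactly two corners have stage $t-1$. We call them the parents of $v$, and each side of $v$ is an arm of a parent. If $t<2K$, then $v$ has four children, the midpoints of its sides, and each arm of $v$ is a side of two of them.
\item {\bf Part 4.} Each $x\in C_v$ is within distance $2\dist(x,B_v)$ of a corner of $v$.
\end{itemize}
\end{fact}

\begin{proof}
The faces of $G_{2k+1}$ are squares of side $\ell$, and their diagonals form $G_{2k+2}$. The faces of $G_{2k+2}$ are diamonds centered at the midpoints of the sides of those squares, and their diagonals form $G_{2k+3}$. Each of $x_1$, $x_2$ and $x_1\pm x_2$ changes by at most one along a lattice edge, so no edge jumps over a grid line. This gives Parts 1--3. For Part 4, $x$ is at distance $\rho-\|x-v\|$ from a corner. In the norm of $v$, it is at least that far from $B_v$. Finally, $\|\cdot\|_1\le2\|\cdot\|_\infty$.
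\end{proof}

A cell that meets $\Lambda$ has its center in $[0,n]^2$. From now on we consider only centers in $[0,n]^2$. There are at most $N$ of them.

\subsection{Cross Information}\label{sec:info}

For a distribution $\mu$ on images, write $\mu_v(y\mid\tau):=\mu(X_{C_v}=y\mid X_{B_v}=\tau)$. If $\tau$ has probability zero, this conditional law may be chosen arbitrarily.

\begin{definition}[Cross Information]\label{def:info}
For $\delta\ge0$, let $W_\delta(\mu)$ be the least $w\ge0$ with the following property. For every center $v$, there is a distribution $\nu_v$ on configurations of $C_v$ such that
\[
\E_{X\sim\mu}\ \sum_y\big(\mu_v(y\mid X_{B_v})-2^w\nu_v(y)\big)_+\le\delta .
\]
\end{definition}

This is a smoothed max-information between $X_{C_v}$ and $X_{B_v}$, maximized over $v$. It is nonincreasing in $\delta$.

\section{Every Markov Random Field is a Cross Chain}\label{sec:chain}

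This section develops the tools for the upper bound. Section~\ref{sec:exact} gives an exact sampler with large alphabets. Section~\ref{sec:compress} shrinks the alphabets, and Section~\ref{sec:pack} turns the result into a VAR generator.

\subsection{The Exact Chain}\label{sec:exact}

\begin{definition}[Cross Chain]\label{def:chain}
A cross chain is given by probability kernels $P_v(y\mid\tau)$ from configurations on $B_v$ to configurations on $C_v$. For $t=1,\dots,2K$, it does the following.
\begin{itemize}
\item Form a configuration $\xi_t$ on $G_t$. On a cross $C_u$ of stage $t-1$ it equals $Y_u$, and at an earlier center $u$ it equals $Y_u(u)$.
\item For each center $v$ of stage $t$, independently draw $Y_v\sim P_v(\cdot\mid\tau_v)$, where $\tau_v$ is the restriction of $\xi_t$ to $B_v$.
\end{itemize}
The output is $\xi_{2K+1}=(Y_v(v))_{v\in\Lambda}$. The chain has size $L$ if, for each $v$, all the laws $P_v(\cdot\mid\tau)$ are supported on one set of at most $L$ configurations.
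\end{definition}

The color that $Y_v$ gives to $v$ is final. Its colors on the arms are temporary: by Part 3 of Fact~\ref{fac:geo}, only the children of $v$ read them.

\begin{lemma}[Exact Chain]\label{lem:exact}
Let $\mu$ be a Markov random field and take $P_v=\mu_v$. Then each $\xi_t$ has the law of $X_{G_t}$ under $\mu$. In particular, each $\tau_v$ has the law of $X_{B_v}$, and the output has law $\mu$.
\end{lemma}

\begin{proof}
The claim is trivial for $t=1$. By Part 1 of Fact~\ref{fac:geo}, the cells of stage $t$ are independent under $\mu$ given $X_{G_t}$, and the law of $X_{U_v}$ depends only on $X_{B_v}$. So if the claim holds for $t$, then $\xi_t$ and the crosses of stage $t$ jointly follow the corresponding marginal of $\mu$. By Part 2, $\xi_{t+1}$ is a restriction of this joint configuration.
\end{proof}

\subsection{Compression by Random Codebooks}\label{sec:compress}

\begin{lemma}[Compression]\label{lem:compress}
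Suppose that:
\begin{itemize}
\item A cross chain satisfies $P_v(y\mid\tau)\le\kappa\,\nu_v(y)$ for all $v,y,\tau$, where each $\nu_v$ is a distribution.
\item $M$ is a positive integer.
\end{itemize}
Then some cross chain of size $qM$ has an output law within total variation distance $N\kappa^5/\sqrt M$ of that of the given chain.
\end{lemma}

\begin{proof}
We replace the kernels one at a time, in order of increasing stage. It suffices to show that each replacement moves the output law by at most $\kappa^5/\sqrt M$. When we treat $v$, both $v$ and its children still have their original kernels. For these centers put $g_u:=P_u/\nu_u\in[0,\kappa]$, with $0/0:=0$.

{\bf The new kernel.} Write $Y_v=(a,h)$, where $a$ is the configuration on $\{v\}$ and $h$ is the configuration on the arms. For each $a$ with $\nu_v(a)>0$, draw $h_{a,1},\dots,h_{a,M}$ independently from $\nu_v(\cdot\mid a)$. Set
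\[
P^\circ_v(a,h\mid\tau):=\nu_v(a)\,g_v(a,h\mid\tau)\,\frac{|\{j:h_{a,j}=h\}|}{M}.
\]
Let $m(\tau)$ be the total mass of $P_v^\circ(\cdot\mid\tau)$. The new kernel is $\wh P_v:=P_v^\circ/m(\tau)$; if $m(\tau)=0$, it returns a fixed codeword $(a,h_{a,1})$. It is supported on at most $qM$ configurations.

{\bf Error before normalization.} Let $\omega:=(a,(Y_u)_{u\ne v})$. The output is a function of $\omega$. Let $\pi$, $\pi^\circ$ and $\wh\pi$ be the measures on $\omega$ obtained by using $P_v$, $P_v^\circ$ and $\wh P_v$ at $v$ in the current chain. The variable $h$ enters only the kernels of $v$ and of its at most four children $c$. Define
\begin{align*}
F(h,\omega)&:=g_v(a,h\mid\tau_v)\prod_{c}g_c(Y_c\mid\tau_c)\in[0,\kappa^5],\\
Q(\omega)&:=\nu_v(a)\prod_c\nu_c(Y_c)\prod_{\text{other }u}P_u(Y_u\mid\tau_u).
\end{align*}
Then $Q$ does not depend on $h$. It is a probability distribution, namely the law of the chain in which $v$ and its children ignore their inputs. Averaging over the codebook,
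\[
\E\|\pi^\circ-\pi\|_1=\sum_\omega Q(\omega)\,\E\Big|\frac1M\sum_{j=1}^MF(h_{a,j},\omega)-\E_{h\sim\nu_v(\cdot\mid a)}F(h,\omega)\Big|\le\frac{\kappa^5}{\sqrt M},
\]
where the first step sums out $h$, and the second step bounds the variance of a sample mean. Fix a codebook with $\|\pi^\circ-\pi\|_1\le\kappa^5/\sqrt M$.

{\bf Error from normalization.} All other kernels are normalized, so
\[
\|\wh\pi-\pi^\circ\|_1\le\sum_\tau\pi(\tau_v=\tau)\,|1-m(\tau)|\le\|\pi^\circ-\pi\|_1,
\]
where the first step uses $\|\wh P_v(\cdot\mid\tau)-P_v^\circ(\cdot\mid\tau)\|_1=|1-m(\tau)|$, and the second step uses $\pi^\circ(\tau_v=\tau)=\pi(\tau_v=\tau)m(\tau)$. Hence $\TV(\pi,\wh\pi)\le\kappa^5/\sqrt M$.
\end{proof}

\subsection{From Cross Chains to VAR Generators}\label{sec:pack}

A cross chain has two stages for each doubling of resolution. We merge them by drawing the randomness of the diamond stage in advance.

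\begin{lemma}[Packing into a Pyramid]\label{lem:pack}
For every cross chain of size $L\ge q$, there is a bilinear model with vocabulary size $L^{25}$ and the same output law.
\end{lemma}

\begin{proof}
Let $u$ be a diamond center. Its input $\tau_u$ is determined by the variables $Y$ at its four corners, so it takes at most $L^4$ values. Draw $Y_u$ by inverting its distribution function at a uniform point of $[0,1]$. The breakpoints, over all inputs, cut $[0,1]$ into at most $L^5$ intervals. Call the index of the interval containing the uniform point a \emph{seed} for $u$. The seed and $\tau_u$ determine $Y_u$.

For $k<K$, the blocks of scale $k$ are the closed squares of stage $2k+1$. The token of the block with center $v$ stores $Y_v$, the colors at the four corners of $v$, and an independent seed for each child of $v$. It takes at most $Lq^4L^{20}\le L^{25}$ values. A child $u$ of $v$ lies in one or two blocks of scale $k$, and we use the seed held by the lexicographically first. Then $Y_u$ is a function of the tokens of these blocks.

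A block of scale $k+1$ is a quarter of a block of scale $k$ with some center $v$. Its corners are $v$, a corner of $v$, and two children $u,u'$ of $v$. Every block of scale $k$ containing $u$ or $u'$ belongs to its stencil. So the stencil determines $Y_u$, $Y_{u'}$ and the four corner colors. If $k+1<K$, then $u,u'$ are the parents of the center $v'$ of the small block, and the stencil determines $\tau_{v'}$. The new token draws $Y_{v'}$ and fresh seeds, independently of the other tokens of its scale. Tokens of scale $K$ store only their corner colors, and pixel $x$ is read from $z_{K,x}$. By induction on $k$, the variables $Y$ have the same joint law as in the chain.
\end{proof}

\begin{lemma}[Implementation by One Block]\label{lem:var}
For every bilinear model with vocabulary size $V$ and every $\eta>0$, some one-block VAR generator has an output law within total variation distance $\eta$ of that of the model. It has $(nV)^{O(1)}$ parameters, independently of $\eta$.
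\end{lemma}

\begin{proof}
Append its position to each token, so the vocabulary has size $V'\le2n^2V$. Use one-hot token embeddings and one-hot positional embeddings in disjoint channels, and reserve $V'$ more channels for logits. Set the value matrix of the attention layer to zero.

Fix a position, and let $\alpha_1,\dots,\alpha_m\ne0$ be the interpolation weights of its $m\le4$ stencil positions. Let $\zeta_j$ be a possible token at the $j$-th of these. After interpolation, channel $\zeta_j$ equals $\alpha_j$ if $\zeta_j$ was drawn, and zero otherwise. For each position and each tuple $(\zeta_1,\dots,\zeta_m)$, create the neuron
\[
\mathsf{ReLU}\Big(x_{\rm pos}+\sum_{j=1}^m x_{\zeta_j}/\alpha_j-m\Big),
\]
where $x_{\rm pos}$ is the channel of that position. It equals one if the position and the tuple are the actual ones, and zero otherwise. Let it write the logits $\ln(P(z)+\eta')$, where $P$ is the required conditional law and $\eta':=\eta/(2n^2V')$. The softmax is within $V'\eta'$ of $P$ in total variation. Coupling the two models token by token gives total error at most $\eta$.
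\end{proof}

\section{Universality of Local VAR Generators}\label{sec:main}

This section proves the characterization. Section~\ref{sec:lower} bounds the cross information of local models, and Section~\ref{sec:char} combines this bound with the construction above.

\subsection{Local Models Have Small Cross Information}\label{sec:lower}

For $x\in\Z^2$, let $x^{(j)}:=\lfloor x/2^{K-j}\rfloor$. Let $\cone(x)$ be the set of positions $(j,i)$ with $\|i-x^{(j)}\|_\infty\le2R$.

\begin{lemma}[Cones]\label{lem:cone}
Suppose that:
\begin{itemize}
\item The tokens are drawn from an $R$-local model with vocabulary size $V$.
\item Each pixel $X_x$ is a function of the tokens in $\cone(x)$, and $X$ has law $\wh\mu$.
\end{itemize}
Then $W_0(\wh\mu)\le4(20R+5)^2(K+1)\log V$.
\end{lemma}

\begin{proof}
If $(k,i)\in\cone(x)$ and $j<k$, then $\|\lfloor i/2^{k-j}\rfloor-x^{(j)}\|_\infty\le R$. So a token in a cone reads only tokens in that cone. Fix $v$, and let $\mathcal A$ and $\mathcal B$ be the unions of the cones of the pixels in $C_v$ and in $B_v$. The law of the tokens in $\mathcal A\cup\mathcal B$ is the product of their kernels. Tokens in $\mathcal A$ read only $\mathcal A$, and tokens in $\mathcal B$ read only $\mathcal B$. Hence $X_{C_v}$ and $X_{B_v}$ are independent given the list $T$ of tokens in $\mathcal A\cap\mathcal B$. If $T$ takes $\kappa$ values, then for every $\tau$ of positive probability,
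\[
\wh\mu_v(y\mid\tau)\le\sum_t\Pr[X_{C_v}=y\mid T=t]=:\kappa\,\nu_v(y),
\]
and $\nu_v$ is a distribution.

It remains to count $\mathcal A\cap\mathcal B$. Let $(j,i)\in\cone(x)\cap\cone(x')$ with $x\in C_v$ and $x'\in B_v$. Then $\dist(x,x')<(4R+1)2^{K-j}$. By Part 4 of Fact~\ref{fac:geo}, some corner $u$ of $v$ has $\dist(x,u)<(8R+2)2^{K-j}$. Thus $\|i-u^{(j)}\|_\infty\le10R+2$. There are four corners and $K+1$ scales, so $|\mathcal A\cap\mathcal B|\le4(20R+5)^2(K+1)$.
\end{proof}

\begin{lemma}[Perturbation]\label{lem:perturb}
If $\TV(\mu,\wh\mu)\le\epsilon$, then $W_{2\epsilon}(\mu)\le W_0(\wh\mu)$.
\end{lemma}

\begin{proof}
Let $\kappa=2^{W_0(\wh\mu)}$, and let $\nu_v$ be the corresponding distributions. Choose $\wh\mu_v(\cdot\mid\tau)=\nu_v$ when $\wh\mu(\tau)=0$, so that $\wh\mu_v(y\mid\tau)\le\kappa\nu_v(y)$ always holds. Then
\[
\sum_{\tau,y}\mu(\tau)\big(\mu_v(y\mid\tau)-\kappa\nu_v(y)\big)_+\le\frac12\sum_{\tau,y}\big|\mu(\tau)\mu_v(y\mid\tau)-\mu(\tau)\wh\mu_v(y\mid\tau)\big|\le2\epsilon,
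\]
where the second step inserts $\wh\mu(\tau)\wh\mu_v(y\mid\tau)$ and applies the triangle inequality.
\end{proof}

\subsection{The Characterization}\label{sec:char}

\begin{theorem}[Cross Information Determines the Token Length]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Suppose that:
\begin{itemize}
\item $\mu$ is a Markov random field on $[q]^\Lambda$.
\item $R\ge1$ and $0<\epsilon<1/2$. Put $W:=W_{\epsilon/(2N)}(\mu)$.
\end{itemize}
Then
\[
\frac{c\,W_{2\epsilon}(\mu)}{R^2\log n}\ \le\ b_R(\mu,\epsilon)\ \le\ b_*(\mu,\epsilon)\ \le\ C\big(W+\log(qn/\epsilon)\big).
\]
Moreover, some one-block VAR generator with $(2^Wqn/\epsilon)^{O(1)}$ parameters has an output law within total variation distance $2\epsilon$ of $\mu$.
\end{theorem}

\begin{proof}
The first inequality follows from Lemmas~\ref{lem:cone} and~\ref{lem:perturb}. The second holds because bilinear models are $1$-local.

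For the third, take the distributions $\nu_v$ from Definition~\ref{def:info} and set
\[
d_v(\tau):=\sum_y\big(\mu_v(y\mid\tau)-2^W\nu_v(y)\big)_+,\qquad
P_v(y\mid\tau):=\min\{\mu_v(y\mid\tau),2^W\nu_v(y)\}+d_v(\tau)\nu_v(y).
\]
Each $P_v(\cdot\mid\tau)$ is a distribution. It is at most $2^{W+1}\nu_v$, and it is within $d_v(\tau)$ of $\mu_v(\cdot\mid\tau)$ in total variation. Couple this chain with the exact chain, one center at a time. By Lemma~\ref{lem:exact}, the first disagreement occurs at $v$ with probability at most $\E_\mu d_v(X_{B_v})\le\epsilon/(2N)$. So the output law is within $\epsilon/2$ of $\mu$.

Apply Lemma~\ref{lem:compress} with $\kappa=2^{W+1}$ and $M=\lceil(2N\kappa^5/\epsilon)^2\rceil$. This gives a chain of size $qM$ with error at most $\epsilon$. Lemma~\ref{lem:pack} then gives $b_*(\mu,\epsilon)\le25\log(qM)$. The last claim follows from Lemma~\ref{lem:var}.
\end{proof}

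In particular, for fixed $q$, a family of Markov random fields can be generated to every inverse-polynomial accuracy with polylogarithmic windows and token lengths if and only if $W_\delta$ is polylogarithmic for every inverse-polynomial $\delta$. In that case the bilinear stencil already suffices.

\begin{remark}[Two Examples]\label{rem:examples}
If a variable that is uniform on $m$ values is a function of $X_{C_v}$ and also a function of $X_{B_v}$, then the expectation in Definition~\ref{def:info} is at least $1-2^w/m$. Hence $W_\delta\ge\log m+\log(1-\delta)$. We apply this to the cell $(n/2,n)^2$.
\begin{itemize}
\item {\bf Some fields need long tokens.} Give each row an independent uniform color in $[2]$. This Markov field has $W_{1/2}\ge n/2-2$, so $b_R(\mu,1/4)=\Omega(n/(R^2\log n))$.
\item {\bf The factor $\log n$ is necessary.} Let each half-open dyadic square of side at least $2$ paint its horizontal midline with an independent uniform color in $[q]$. This Markov field is generated exactly with $V=q^2$: each token stores the colors of its midline and its bottom row. For $s=1,2,4,\dots,n/4$, the pixels $(n/2+s,n/2+s)$ and $(n/2,n/2+s)$ lie on a common midline. So $W_{1/2}\ge(K-1)\log q-1$.
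\end{itemize}
\end{remark}

For a general distribution $\mu$, let $H_\epsilon(\mu)$ be the infimum of $W_0(\mu')+\log q'$. The infimum is over Markov random fields $\mu'$ on $[q']^\Lambda$ that some pixelwise map sends to within $\epsilon$ of $\mu$. The next result shows that local models with short tokens generate hidden Markov fields of small cross information, and nothing else.

\begin{corollary}[Arbitrary Distributions]\label{cor:all}
For every distribution $\mu$ on images, every $R\ge1$ and every $0<\epsilon<1/2$,
\[
b_R(\mu,\epsilon)\ge\Omega\Big(\frac{H_\epsilon(\mu)}{R^2\log n}\Big)\qquad\text{and}\qquad b_*(\mu,2\epsilon)\le O\big(H_\epsilon(\mu)+\log(n/\epsilon)\big).
\]
\end{corollary}

\begin{proof}
For the second bound, apply Theorem~\ref{thm:main} to $\mu'$ and compose the output with the pixelwise map.

For the first, take an optimal $R$-local model, and let $X'_x$ be the list of tokens in $\cone(x)$. The output is a pixelwise function of $X'$, and $\log q'\le(4R+1)^2(K+1)\log V$. Lemma~\ref{lem:cone} bounds the cross information of $X'$. It remains to see that $X'$ is a Markov random field. Put on each edge the constraint that its endpoints agree on their common tokens. The pixels holding a given token form a rectangle, so these constraints force all its copies to agree. Then multiply the kernel of each token into an edge at one pixel that holds it. That pixel also holds all inputs of the token.
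\end{proof}

\section{Computing the Generator}\label{sec:alg}

Theorem~\ref{thm:main} is an existence result, because its kernels involve exponentially large sums. This section makes it constructive under a two-sided hypothesis.

\begin{definition}[Stable Field]\label{def:stable}
A Markov random field with positive potentials is $\kappa$-stable if $\mu_v(y\mid\tau)\le\kappa\,\mu_v(y\mid\tau')$ for all $v,y,\tau,\tau'$.
\end{definition}

A $\kappa$-stable field has $W_0\le\log\kappa$. Polynomial stability is weaker than exponential ratio mixing. Indeed, fix $q$ and suppose the potentials lie in a fixed interval $[1,\lambda]$. Suppose also that $\tau$ changes the law of the cross pixels at distance at least $C\log n$ from $B_v$ by at most a factor $2$. By Part 4 of Fact~\ref{fac:geo}, only $O(\log n)$ cross pixels remain. Each takes every color with conditional probability at least $1/(q\lambda^4)$, so $\kappa=n^{O(1)}$.

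\begin{theorem}[Polynomial-Time Construction]\label{thm:alg}
Suppose that:
\begin{itemize}
\item We are given $\kappa$ and the potentials of a $\kappa$-stable field $\mu$ with $q\ge2$ colors.
\item $0<\epsilon,\gamma<1/2$. Put $S:=\kappa qn\epsilon^{-1}\log(1/\gamma)$.
\end{itemize}
Then a randomized algorithm computes the tables of a bilinear model with vocabulary size $S^{O(1)}$, using $S^{O(1)}$ arithmetic operations and random draws. With probability at least $1-\gamma$, the output law $\wh\mu$ of this model satisfies $\wh\mu(\sigma)\in e^{\pm\epsilon}\mu(\sigma)$ for every image $\sigma$.
\end{theorem}

The algorithm works from fine scales to coarse ones. It builds a weighted codebook for each arm by concatenating codewords of the two halves of the arm and then subsampling. Appendix~\ref{app:alg} contains the proof.

\section{Universality at Criticality}\label{sec:potts}

This section shows that critical Ising and Potts models are polynomially stable. Section~\ref{sec:rc} states the tools we cite, and Section~\ref{sec:pottsproof} gives the proof.

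\subsection{Potts and Random-Cluster Models}\label{sec:rc}

The $q$-state Potts model with couplings $J_e\ge0$ has potentials $\psi_e(a,b)=\exp(J_e\mathbf 1[a=b])$. The case $q=2$ is the Ising model. The critical model has $J_e=\beta_c:=\ln(1+\sqrt q)$ on every edge.

Consider a finite graph with a set of \emph{wired} vertices and edge parameters $p_e$. The random-cluster measure gives a set $\omega$ of open edges the weight $q^{k(\omega)}\prod_{e\in\omega}p_e\prod_{e\notin\omega}(1-p_e)$. Here $k(\omega)$ counts the open clusters that contain no wired vertex. We use two standard facts for $q\ge1$~\cite[Chapters 3 and 4]{gri06}. First, decreasing events are positively correlated (FKG). Second, the probability of a decreasing event in a subgraph can only drop if we wire the boundary of that subgraph or increase the parameters $p_e$.

We also use the uniform crossing estimate of Duminil-Copin, Sidoravicius and Tassion, in its dual form.

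\begin{lemma}[Theorems 3 and 4 and Proposition 2 of~\cite{dst17}]\label{lem:rsw}
Let $1\le q\le4$ and $p_c:=\sqrt q/(1+\sqrt q)$. There is $c_0>0$ such that the following holds for all $m\ge1$. In the random-cluster measure on $[-2m,2m]^2$ with parameter $p_c$ and wired boundary, with probability at least $c_0$ no open path joins $[-m,m]^2$ to the boundary.
\end{lemma}

\subsection{Polynomial Stability}\label{sec:pottsproof}

As in~\cite{ls12}, we encode a spin boundary condition by a decreasing event. The decoupling step is in the spirit of~\cite[Theorem 5]{dst17}.

\begin{lemma}[Stability up to the Critical Point]\label{lem:stable}
Suppose that:
\begin{itemize}
\item $\mu$ is a Potts model on $\Lambda$ with $q\in\{2,3,4\}$.
\item $0\le J_e\le\beta_c$ for every edge $e$.
\end{itemize}
Then $\mu$ is $n^{C}$-stable, for an absolute constant $C$.
\end{lemma}

\begin{proof}
Extend the model beyond $\Lambda$ with zero couplings. This adds independent uniform spins and does not change the ratios in Definition~\ref{def:stable}. Fix $v$, and write $A:=C_v$ and $B:=B_v$. We work on the graph with vertex set $U_v\cup B$ whose edges are those that meet $U_v$. Let $w(a,b)$ be its partition function with colors $a$ on $A$ and $b$ on $B$. It suffices to find positive functions $f,g$ and a number $\theta\ge n^{-O(1)}$ with
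\begin{equation}\label{eq:product}
\theta f(a)g(b)\le w(a,b)\le f(a)g(b)\qquad\text{for all }a,b.
\end{equation}
Indeed, the conditional probability of $a$ given any $b$ is then within a factor $1/\theta$ of $f(a)/\sum_{a'}f(a')$, so we can take $\kappa=\theta^{-2}$.

{\bf Step 1: a cut between $A$ and $B$.} Consider the edges with exactly one endpoint in the set $\{x:\dist(x,A)\le\dist(x,B)\}$. They separate $A$ from $B$. Let $s$ be an endpoint of such an edge, and put $m(s):=\dist(s,A\cup B)$. Then $|\dist(s,A)-\dist(s,B)|\le2$. Applying Part 4 of Fact~\ref{fac:geo} to the point of $A$ nearest to $s$ gives
\begin{equation}\label{eq:wedge}
\dist(s,\text{corners of }v)\le3\big(\dist(s,A)+\dist(s,B)\big)\le6m(s)+6 .
\end{equation}
So only $O(1)$ cut edges meet $A\cup B$. Delete them from the graph, which changes $w$ by a bounded factor. Let $\Gamma$ be the set of remaining cut edges, and let $S$ be the set of their endpoints.

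{\bf Step 2: decoupling.} Let $\varphi$ be the random-cluster measure on this graph with $p_e=1-e^{-J_e}\le p_c$ and with $A\cup B$ wired. Let $D=D_{a,b}$ be the decreasing event that no open path joins two differently colored vertices of $A\cup B$. Expanding $e^{-J_e}\psi_e=1-p_e+p_e\mathbf 1[\text{colors agree}]$ shows that $w(a,b)$ is proportional to $\varphi(D)$, with a constant independent of $a,b$. Likewise, $\varphi(D\mid\Gamma\text{ closed})$ is proportional to the partition function without the edges $\Gamma$. It therefore has the form $f(a)g(b)$. Let $H$ be the event that no open path joins $S$ to $A\cup B$. We claim that
\begin{equation}\label{eq:sandwich}
\varphi(H)\,\varphi(D\mid\Gamma\text{ closed})\le\varphi(D)\le\varphi(D\mid\Gamma\text{ closed}).
\end{equation}

The right inequality is FKG. For the left one, let $\mathcal K$ be the set of vertices joined to $S$ by open paths, including $S$ itself. Condition on $\mathcal K=K_0$, where $K_0$ avoids $A\cup B$. This event depends only on edges meeting $K_0$, and it forces the edges leaving $K_0$ to be closed. Given this event, $D$ depends only on the edges not meeting $K_0$. Thus
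\[
\varphi(D\mid\mathcal K=K_0)=\varphi(D\mid\text{all edges meeting }K_0\text{ are closed})\ge\varphi(D\mid\Gamma\text{ closed}),
\]
where the first step holds because the weight factorizes over $K_0$ and its complement. The second step is FKG on the graph without $\Gamma$, since every edge of $\Gamma$ meets $K_0$. Summing over $K_0$ proves~\eqref{eq:sandwich}.

{\bf Step 3: $\varphi(H)\ge n^{-O(1)}$.} Split $S$ into the sets $S_i:=\{s\in S:2^i\le m(s)<2^{i+1}\}$ for $0\le i<K$. By~\eqref{eq:wedge}, $S_i$ lies within distance $12\cdot2^i$ of the four corners. So $S_0\cup S_1$ has $O(1)$ vertices, and all edges meeting them are closed with probability at least $(1-p_c)^{O(1)}$.

For $i\ge2$, cover $S_i$ by $O(1)$ boxes of radius $2^{i-2}$ centered at points of $S_i$. The concentric boxes of radius $2^{i-1}$ avoid $A\cup B$, so they lie in $U_v$. By Lemma~\ref{lem:rsw} and monotonicity, each small box is disconnected from the boundary of its large box with probability at least $c_0$. Altogether we have $O(K)$ decreasing events whose intersection implies $H$. FKG gives $\varphi(H)\ge2^{-O(K)}$. With~\eqref{eq:sandwich}, this proves~\eqref{eq:product}.
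\end{proof}

\begin{theorem}[Polynomial-Size VAR at Criticality]\label{thm:potts}
Let $\mu$ be as in Lemma~\ref{lem:stable}, for example the critical Ising model, and let $0<\epsilon<1/2$. There is a bilinear model with vocabulary size $(n/\epsilon)^{O(1)}$ whose output law satisfies
\[
e^{-\epsilon}\le\wh\mu(\sigma)/\mu(\sigma)\le e^{\epsilon}\qquad\text{for every image }\sigma.
\]
The same bound is attained by a one-block VAR generator with $(n/\epsilon)^{O(1)}$ parameters. Both can be computed with $(n/\epsilon)^{O(1)}$ operations, with failure probability at most $2^{-n}$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:alg} with $\kappa=n^C$, accuracy $\epsilon/2$ and $\gamma=2^{-n}$. Then apply Lemma~\ref{lem:var} with $\eta=(\epsilon/4)q^{-N}e^{-2N\beta_c}\le(\epsilon/4)\min_\sigma\mu(\sigma)$. Every ratio lies between $e^{-\epsilon/2}-\epsilon/4\ge e^{-\epsilon}$ and $e^{\epsilon/2}+\epsilon/4\le e^\epsilon$.
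\end{proof}

\section{Conclusion}\label{sec:conclusion}

For planar Markov random fields, the cross information determines the token length needed by local next-scale prediction, up to logarithmic terms. Sampling the tokens of a scale independently is compatible with correlations at all distances: critical Ising and Potts models need only a polynomial vocabulary and the four-token stencil of bilinear interpolation.

The results have limits. The polynomial exponents are large, and the tokens come from our construction rather than from a residual vector quantizer. The lower bound concerns local models and does not cover global attention. It remains open to characterize polynomial vocabulary size exactly, since we show only that cross information $O(\log n)$ is sufficient and $O(\log^2n)$ is necessary. Video is also open, because in three dimensions consecutive grids meet along lines rather than at points.

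\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\paragraph{Roadmap.} The appendix proves Theorem~\ref{thm:alg}. Section~\ref{app:tri} gives a recursion for partition functions, and Section~\ref{app:desc} describes the algorithm. Section~\ref{app:test} analyzes the codebooks, and Section~\ref{app:end} completes the proof.

\section{Construction of the Codebooks}\label{app:alg}

\subsection{Arms and Triangles}\label{app:tri}

The cross $C_v$ cuts $U_v$ into four open \emph{triangles} with apex $v$. Arms and triangles inherit the stage of $v$. Each of them lies inside $\Lambda$ or is disjoint from it, and we treat the latter as empty. The following facts are read off from Definition~\ref{def:cells}.

\begin{fact}\label{fac:tri}
Let $s$ be a nonempty arm of $v$ and let $\Delta$ be a nonempty triangle, both of stage $t$.
\begin{itemize}
\item {\bf Part 1.} The midpoint $m$ of $s$ is a center of stage $t+2$, and $s$ is a diagonal of its cell $U_s:=U_m$. Thus $s=s_1\sqcup\{m\}\sqcup s_2$, where the halves $s_1,s_2$ are arms of $m$. The set $U_s\setminus s$ consists of two triangles of stage $t+1$.
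\item {\bf Part 2.} $U_s\subset U_v$ and $U_s\cap C_v=s$. Hence, if $s$ arises from an arm $s'$ by repeated halving, then $U_s\subset U_{s'}$ and $U_s\cap s'=s$.
\item {\bf Part 3.} The altitude $a(\Delta)$ from the apex of $\Delta$ is an arm of stage $t+1$, and $U_{a(\Delta)}\subset\Delta$. The set $\Delta\setminus a(\Delta)$ consists of two triangles of stage $t+1$.
\item {\bf Part 4.} The outside neighbors of $\Delta$ lie on its sides and vertices. So distinct triangles of the same stage are not adjacent.
\end{itemize}
\end{fact}

Let $Z_\Delta$ be the sum, over colorings of $\Delta$, of the product of the potentials of edges meeting $\Delta$. It is a function of the colors around $\Delta$, and $Z_\emptyset=1$.

Let $(U,A)$ be one of the pairs $(\Delta,a(\Delta))$, $(U_s,s)$ or $(U_v,C_v)$. In each case $U\setminus A$ is a union of triangles $\Delta_i$ of one stage. For configurations $x$ on $A$ and $\sigma$ outside $U$, put
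\[
\Phi_{U,A}(x,\sigma):=\prod_{e\text{ meets }A\text{ but no }\Delta_i}\psi_e\cdot\prod_iZ_{\Delta_i}.
\]
As a function of $x$, this is proportional to $\mu(X_A=x\mid X_{\Lambda\setminus U}=\sigma)$. Also $Z_\Delta(\sigma)=\sum_x\Phi_{\Delta,a(\Delta)}(x,\sigma)$. The \emph{reference weight} of a nonempty arm is $r_s(x):=\Phi_{U_s,s}(x,\mathbf 1)$, where $\mathbf 1$ is the constant configuration of color $1$.

\subsection{The Algorithm}\label{app:desc}

Let $\eta:=\epsilon/(4N^2)$ and $M:=\lceil C\kappa^{12}\eta^{-2}(N\log q+\log(1/\gamma))\rceil$, for a large constant $C$. For each arm $s$, we build a weight function $w_s\ge0$ supported on at most $M$ configurations. An empty arm has one configuration, of weight $1$. Define recursively
\[
\wt Z_\emptyset:=1,\qquad\wt Z_\Delta(\sigma):=\sum_xw_{a(\Delta)}(x)\,\wt\Phi_{\Delta,a(\Delta)}(x,\sigma),
\]
where $\wt\Phi$ is $\Phi$ with each $Z$ replaced by $\wt Z$. Put $\wt r_s(x):=\wt\Phi_{U_s,s}(x,\mathbf 1)$. We treat the nonempty arms in order of decreasing stage.
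\begin{itemize}
\item {\bf Merge.} For $x=(x_1,a,x_2)$ on $s_1\sqcup\{m\}\sqcup s_2$, set $w'_s(x):=w_{s_1}(x_1)w_{s_2}(x_2)$. Its support has size at most $qM^2$.
\item {\bf Reduce.} Draw $x^1,\dots,x^M$ independently from the distribution $\pi_s\propto w'_s\wt r_s$. Set
\[
w_s(x):=\frac1M\sum_{j=1}^M\mathbf 1[x^j=x]\,\frac{w'_s(x^j)}{\pi_s(x^j)}.
\]
\end{itemize}
By Fact~\ref{fac:tri}, both steps use only arms of later stages. For a configuration $y$ on $C_v$, let $w_v(y)$ be the product of the weights of its four arms. Define a cross chain of size $qM^4$ by
\begin{equation}\label{eq:kernel}
\wh P_v(y\mid\tau)\propto w_v(y)\,\wt\Phi_{U_v,C_v}(y,\tau).
\end{equation}
The algorithm returns the bilinear model that Lemma~\ref{lem:pack} builds from this chain.

\subsection{Accuracy of the Codebooks}\label{app:test}

Let $s$ be a nonempty arm of $v$. A \emph{basic function} of $s$ is
\[
x\mapsto\mu(X_s=x,\ X_D=z)\prod_c\mu_c(y_c\mid\tau_c(x)).
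\]
Here $D\subset\Lambda\setminus U_s$, and the product is over any subset of the two children of $v$ that have $s$ as a side. The configurations $z$ and $y_c$ are fixed. The configuration $\tau_c(x)$ equals $x$ on $s$ and is fixed elsewhere.

Let $\mathcal F_s$ consist of the functions obtained as follows. Take an arm $s'$ from which $s$ arises by zero or more halvings, take a basic function of $s'$, and fix its coordinates on $s'\setminus s$. The family $\mathcal F_s$ is not random, and $|\mathcal F_s|\le q^{O(N)}$. Fixing the coordinates outside a nonempty half $s_i$ turns a member of $\mathcal F_s$ into a member of $\mathcal F_{s_i}$.

\begin{lemma}[Comparison with the Reference Weight]\label{lem:flat}
For every $F\in\mathcal F_s$, the ratio $F/r_s$ varies by a factor of at most $\kappa^6$.
\end{lemma}

\begin{proof}
Let $m$ be the midpoint of $s$, and let $D\subset\Lambda\setminus U_s$. By the Markov property, the law of $X_s$ given $X_D=z$ is a mixture of its laws given $X_{B_m}$. Since $s\subset C_m$, stability puts each of these within a factor $\kappa$ of the law given $X_{B_m}=\mathbf 1$. Therefore
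\begin{equation}\label{eq:flat}
\mu(X_s=x,X_D=z)/r_s(x)\quad\text{varies by a factor of at most }\kappa^2 .
\end{equation}
Each factor $\mu_c$ varies by at most $\kappa$. So a basic function of $s'$ equals $r_{s'}$ times a function that varies by at most $\kappa^4$. With the coordinates on $s'\setminus s$ fixed, $r_{s'}$ is proportional to $\mu(X_s=x,X_D=z)$ for $D=(s'\setminus s)\cup(\Lambda\setminus U_{s'})$ and some $z$. This set avoids $U_s$ by Part 2 of Fact~\ref{fac:tri}, so~\eqref{eq:flat} supplies the remaining factor $\kappa^2$.
\end{proof}

\begin{lemma}[Accuracy]\label{lem:accurate}
With probability at least $1-\gamma$, both of the following hold.
\begin{itemize}
\item {\bf Part 1.} $\sum_xw_s(x)F(x)\in e^{\pm|s|\eta}\sum_xF(x)$ for every nonempty arm $s$ and every $F\in\mathcal F_s$.
\item {\bf Part 2.} $\wt Z_\Delta(\sigma)\in e^{\pm|\Delta|\eta}Z_\Delta(\sigma)$ for every triangle $\Delta$ and every $\sigma$.
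\end{itemize}
\end{lemma}

\begin{proof}
We use induction on decreasing stage. Empty arms and triangles contribute no error. Condition on the weights of the later stages, and assume that both parts hold for those stages.

For Part 2, replacing $\wt\Phi$ by $\Phi$ in the definition of $\wt Z_\Delta$ costs a factor $e^{\pm(|\Delta|-|a(\Delta)|)\eta}$. By Part 3 of Fact~\ref{fac:tri}, $\Phi_{\Delta,a(\Delta)}(\cdot,\sigma)$ is a multiple of a basic function of $a(\Delta)$. So removing the weight $w_{a(\Delta)}$ costs $e^{\pm|a(\Delta)|\eta}$.

For Part 1, fix $F\in\mathcal F_s$. Apply the induction hypothesis first to the sum over $x_1$ and then to the sum over $x_2$. This gives $\sum_xw'_s(x)F(x)\in e^{\pm(|s|-1)\eta}\sum_xF(x)$.

Next, $\sum_xw_s(x)F(x)$ is the average of $M$ independent positive variables with mean $\sum_xw'_s(x)F(x)$. Each is the same constant multiple of $F(x^j)/\wt r_s(x^j)$. We have $\wt r_s\in e^{\pm N\eta}r_s$, so by Lemma~\ref{lem:flat} these variables vary by a factor of at most $e^{2N\eta}\kappa^6\le2\kappa^6$. By Hoeffding's inequality, the relative error of the average exceeds $\eta/2$ with probability at most $2\exp(-M\eta^2/(8\kappa^{12}))$. Otherwise the reduce step costs a factor $e^{\pm\eta}$, as required. A union bound over at most $4N$ arms and $q^{O(N)}$ functions per arm completes the proof.
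\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:end}

\begin{proof}
{\bf Accuracy.} Assume the event of Lemma~\ref{lem:accurate}. By its Part 2, the right side of~\eqref{eq:kernel} lies in $e^{\pm N\eta}c_v(\tau)\,w_v(y)\,\mu_v(y\mid\tau)$, for a constant $c_v(\tau)$. By Part 2 of Fact~\ref{fac:tri}, $\mu_v(y\mid\tau)$ is a multiple of a basic function when viewed as a function of one arm. Removing the four weights in turn gives $\sum_yw_v(y)\mu_v(y\mid\tau)\in e^{\pm N\eta}$. Hence $\wh P_v(y\mid\tau)\in e^{\pm3N\eta}w_v(y)\mu_v(y\mid\tau)$.

Fix an image $\sigma$. Summing over all $(y_v)$ whose center colors agree with $\sigma$, we obtain
\[
\wh\mu(\sigma)\in e^{\pm3N^2\eta}\sum_{(y_v)}\ \prod_vw_v(y_v)\prod_v\mu_v(y_v\mid\tau_v).
\]
The restriction of $y_v$ to one arm $s$ enters only $\mu_v$ and the kernels of two children. So, with all other variables fixed, the last product is a multiple of a basic function of $s$. We can therefore remove the weights $w_s$ one at a time, at total cost $e^{\pm\eta\sum_s|s|}$, where $\sum_s|s|\le2nN\le N^2$. The remaining sum is $\mu(\sigma)$ by Lemma~\ref{lem:exact}. Thus $\wh\mu(\sigma)\in e^{\pm4N^2\eta}\mu(\sigma)=e^{\pm\epsilon}\mu(\sigma)$.

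{\bf Running time.} We evaluate $\wt Z_\Delta(\sigma)$ by its recursion, storing values for reuse. Consider a triangle reached by the recursion. Each of its three open sides and three vertices lies either on the boundary of $\Delta$ or within a single altitude drawn higher in the recursion. Each altitude has at most $M$ configurations. So the triangle is evaluated on at most $M^6$ boundary conditions. There are $O(N)$ triangles, so one evaluation takes $(NM)^{O(1)}$ operations. The reduce steps, the kernels~\eqref{eq:kernel} on reachable inputs, and the tables of Lemma~\ref{lem:pack} need $(qNM)^{O(1)}$ evaluations and further operations. The vocabulary has size $(qM^4)^{25}=S^{O(1)}$.
\end{proof}

\end{document}
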